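# A One-Step Proof of the Two-Layer Generalization Bound for Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the generalization bound of Chen, Liu and Ma (NIPS 2010) for pairwise learning to rank. In their model, queries are drawn at random, and documents are then drawn at random for each query. Their proof splits the error between the two layers and treats each with its own symmetrization and concentration argument. We show that the split is unnecessary. One document pair chosen at random from each query gives an i.i.d. sample, and averaging over the choice returns the full empirical risk. With this identity, the classical Rademacher argument applies directly and is needed only once. It yields the original theorem with the same assumptions and constants, and it shows that both document-layer terms can be deleted from the bound.

## 1 Introduction

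A ranking function for information retrieval (IR) is usually trained on a collection of queries, each with its own labeled documents. Pairwise methods average a loss over the document pairs of each query, and then over the queries. Generalization analysis asks how far this double average can be from the expected loss on a new query, uniformly over a class of ranking functions.

Chen, Liu and Ma [5] answered this question for *two-layer sampling*, in which both queries and documents are random. The obstacle is that the losses being averaged are dependent: pairs from the same query share that query, and they may also share a document. Their proof separates a query-layer error from a document-layer error. It introduces a two-layer Rademacher average with two reduced forms, bounds each error in turn, and joins the results by a union bound.

We treat both kinds of dependence at once. To bound the query-layer error, [5] gives each query one *virtual* pair of documents, freshly drawn from that query's distribution. We instead draw the pair from the query's *observed* documents. The resulting pairs have the same joint distribution as the virtual ones, but their average loss, conditioned on the data, has the empirical risk itself as its expectation. The argument that controlled only the query layer therefore controls the whole error.

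This has three consequences. (i) The entire proof is about as long as the shorter of the two halves of the original, and the only result it quotes is McDiarmid's inequality. (ii) Unequal numbers of documents need no special treatment. (iii) The bound improves: whenever the Rademacher average tends to zero, so does the error as the number of queries grows, even with two documents per query.

## 2 Related Work

### 2.1 Pairwise Learning to Rank

A labeled document is a point $z=(x,y)\in\mathcal Z$, where $x$ holds query-document features and $y$ is a relevance label. A ranking function $f\in\mathcal F$ assigns the score $f(x)$, and $l(z,z';f)$ is its loss on two documents of one query. Examples are the 0-1 loss $I_{\{(y-y')(f(x)-f(x'))<0\}}$ and its hinge, exponential and logistic surrogates. For a pair $w=(z,z')$ we write $l(w;f)$, and we set $l\circ\mathcal F=\{l(\cdot\,;f):f\in\mathcal F\}$.

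### 2.2 Document-Level and Query-Level Analysis

Bounds for i.i.d. documents appear in [1, 6]. Following Hoeffding [9], Clémençon, Lugosi and Vayatis [6] write a U-statistic as an average of i.i.d. sums and apply Jensen's inequality. Our random choice of pairs is an instance of this averaging principle, with the independent terms taken from different queries.

Bounds that take the query as the sampling unit appear in [10, 11]. Tewari and Chaudhuri [14] obtain such bounds that, for several losses, do not worsen with list length. Treating a whole group of examples as one independent observation is also standard in meta-learning [12]. Our concentration step takes this view.

### 2.3 Analysis of Two-Layer and Dependent Data

The closest work is [5], whose query-layer argument (its Theorem 2) we adapt. The combination of symmetrization and bounded differences is classical [2]. Layer-by-layer decompositions like that of [5] remain in use in domain generalization [3, 8, 16].

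Usunier, Amini and Gallinari [15] bound the risk for dependent examples through fractional covers, a fractional Rademacher complexity and an extension of McDiarmid's inequality. When all queries have equally many documents, the pairs can be partitioned into families with one pair per query, so their framework offers a route to a bound like (3) below. Our proof needs none of those tools.

Dunn, Wasserman and Ramdas [7] draw one observation per group to obtain i.i.d. data for conformal prediction. Yomakou, Taamouti and Tsyawo [17] use Jensen's inequality within clusters to control packing numbers uniformly over cluster sizes.

The ingredients of our proof are thus known. Our contribution is to observe that they prove the theorem of [5] with no document-layer analysis. We know of no earlier proof of that theorem along these lines.

## 3 Two-Layer Generalization Analysis

This section fixes the model, which is that of [5].

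### 3.1 Two-Layer Sampling in IR

Fix integers $n\ge1$ and $m_1,\dots,m_n\ge2$. Independently for $i=1,\dots,n$, draw a query $q_i$ from $P(q)$, and then, given $q_i$, draw $S_i=(z^i_1,\dots,z^i_{m_i})$ i.i.d. from $P(\cdot\mid q_i)$. Write $S=(S_1,\dots,S_n)$. Let

$$\mu=\int P(\cdot\mid q)\otimes P(\cdot\mid q)\,dP(q)$$

be the law of two documents drawn for a common random query. We use two immediate properties of the model:

- **(a)** The blocks $S_1,\dots,S_n$ are independent.
- **(b)** For every $i$ and all $j\ne k$, the pair $(z^i_j,z^i_k)$ has law $\mu$.

### 3.2 Two-Layer Generalization Ability

The expected and empirical risks are

$$R^l(f)=\int_{\mathcal Z^2}l(w;f)\,d\mu(w),\qquad 
\hat R^l(f;S)=\frac1n\sum_{i=1}^n\frac1{m_i(m_i-1)}\sum_{j\ne k}l(z^i_j,z^i_k;f).\tag{1}$$

The second is written $\hat R^l_{n;m_1,\dots,m_n}(f)$ in [5]. We measure generalization ability by the uniform deviation

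$$G(S)=\sup_{f\in\mathcal F}\big|R^l(f)-\hat R^l(f;S)\big|.\tag{2}$$

As usual, and as is implicit in [5], suprema over $\mathcal F$ are taken to be measurable.

## 4 Main Theoretical Result

The only complexity measure we need is the ordinary Rademacher average (RA), normalized as in [2, 5].

**Definition 1.** *The RA of $l\circ\mathcal F$ on pairs $w_1,\dots,w_m\in\mathcal Z^2$ is*

$$\mathcal R_m(l\circ\mathcal F)=\mathbf E_\sigma\sup_{f\in\mathcal F}\Big|\frac2m\sum_{j=1}^m\sigma_j\,l(w_j;f)\Big|,$$

*where the $\sigma_j$ are independent uniform signs, independent of all other variables.*

**Theorem 1.** *Assume that 1) $|l(w;f)|\le M$ for all $w$ and $f$, and 2) $\mathbf E[\mathcal R_m(l\circ\mathcal F)]\le D(l\circ\mathcal F,m)$ for every $m$ and every i.i.d. sample of $m$ pairs. Let $\delta\in(0,1)$. With probability at least $1-\delta$,*

$$G(S)\le D(l\circ\mathcal F,n)+\sqrt{\frac{2M^2\log(1/\delta)}{n}}.\tag{3}$$

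*In particular, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

$$R^l(f)\le\hat R^l(f;S)+D(l\circ\mathcal F,n)+\sqrt{\frac{2M^2\log(4/\delta)}{n}}+\frac1n\sum_{i=1}^nD\Big(l\circ\mathcal F,\Big\lfloor\frac{m_i}2\Big\rfloor\Big)+\sqrt{\sum_{i=1}^n\frac{2M^2\log(4/\delta)}{m_in^2}}.\tag{4}$$

**Remark:** Inequality (4) is Theorem 1 of [5]. Assumption 2) is also theirs; its validity for every sample distribution is made explicit in their Section 4.1.3. To prove (3) we use it only for $n$ pairs with law $\mu$. That expected RA is exactly the quantity $\mathbf E_{Q,S}[\mathcal R_{n;2,\dots,2}]$ which [5] bounds by $D(l\circ\mathcal F,n)$.

### 4.1 Proof of Theorem 1

We bound the mean of $G(S)$ and then apply the following standard result.

**McDiarmid's inequality [13].** *Let $X_1,\dots,X_n$ be independent, not necessarily identically distributed. Suppose that changing any single argument of a measurable real function $g$ changes its value by at most $c$. Then, with probability at least $1-\delta$,*

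$$g(X_1,\dots,X_n)\le\mathbf E\,g(X_1,\dots,X_n)+c\sqrt{\tfrac n2\log(1/\delta)}.$$

#### 4.1.1 Bounding the Mean

For each $i$, choose $(J_i,K_i)$ uniformly among the $m_i(m_i-1)$ ordered pairs of distinct indices in $\{1,\dots,m_i\}$. Make these choices independently of each other and of $S$, and put $w_i=(z^i_{J_i},z^i_{K_i})$. By (a) and (b), $w_1,\dots,w_n$ are i.i.d. with law $\mu$. Let $\tilde w_1,\dots,\tilde w_n$ be another i.i.d. sample from $\mu$, independent of everything so far.

Given $S$, the mean of $l(\tilde w_i;f)$ is $R^l(f)$, and the mean of $l(w_i;f)$ is the $i$-th inner average in (1). Hence, for every $f$,

$$R^l(f)-\hat R^l(f;S)=\mathbf E\Big[\frac1n\sum_{i=1}^n\big(l(\tilde w_i;f)-l(w_i;f)\big)\,\Big|\,S\Big].\tag{5}$$

It follows that

$$\begin{aligned}
\mathbf E\,G(S)&\le\mathbf E\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=1}^n\big(l(\tilde w_i;f)-l(w_i;f)\big)\Big|\\
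&=\mathbf E\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=1}^n\sigma_i\big(l(\tilde w_i;f)-l(w_i;f)\big)\Big|\\
&\le\mathbf E\sup_{f\in\mathcal F}\Big|\frac2n\sum_{i=1}^n\sigma_i\,l(w_i;f)\Big|\;\le\;D(l\circ\mathcal F,n).
\end{aligned}\tag{6}$$

The first line moves the absolute value and the supremum inside the conditional expectation (5). The second holds because the $2n$ pairs are i.i.d., so swapping $w_i$ with $\tilde w_i$ wherever $\sigma_i=-1$ preserves their joint law. The third uses the triangle inequality and then assumption 2).

#### 4.1.2 Bounding the Deviation

Replacing a whole block $S_i$ changes only one of the $n$ inner averages in (1), and that average lies in $[-M,M]$. So $\hat R^l(f;S)$ changes by at most $2M/n$ for every $f$, and hence so does $G(S)$. By (a), McDiarmid's inequality applies with $X_i=S_i$ and $c=2M/n$. Together with (6), it gives (3).

Finally, $\log(1/\delta)\le\log(4/\delta)$, and $D\ge0$ because an RA is nonnegative. Thus (3) implies (4). $\square$

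### 4.2 Discussions

The proof is complete, and nothing below is needed for it.

(1) *Comparison with the original proof.* The only step we add is the random choice of observed pairs, which takes the place of the virtual pairs in [5].

| Ingredient | Proof in [5] | Proof above |
|---|---|---|
| Intermediate risk and split into two errors | yes | no |
| Two-layer RA and its two reduced forms | yes | no |
| Permutation representation of U-statistics | yes | no |
| Symmetrization arguments | 2 | 1 |
| Applications of McDiarmid's inequality | 2 | 1 |
| Union bound | yes | no |

We bypass the document-layer estimate of [5] and do not reprove it. It remains relevant to a different question, namely the risk on new documents for the training queries.

(2) *The role of documents.* Chen, Liu and Ma observe that their bound needs both the number of queries and the numbers of documents to grow. By (3), uniform convergence itself needs only $n\to\infty$, provided $D(l\circ\mathcal F,n)\to0$.

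More documents still never increase $\mathbf E\,G(S)$. Suppose $m_i\ge3$, and delete a uniformly chosen document from $S_i$. The result $S^-$ is a two-layer sample with $m_i-1$ documents for query $i$. Each pair of that query survives with probability $(m_i-2)/m_i$, so $\mathbf E[\hat R^l(f;S^-)\mid S]=\hat R^l(f;S)$. Jensen's inequality gives $\mathbf E\,G(S)\le\mathbf E\,G(S^-)$.

(3) *Labeling budget.* Suppose $\sum_i m_i=C$ and $D(l\circ\mathcal F,m)$ is proportional to $m^{-1/2}$. Optimizing (4) as in [5] gives $n$ of order $\sqrt C$ and a bound of order $C^{-1/4}$. With two documents per query, (3) is of order $C^{-1/2}$. This compares upper bounds only, and does not say which allocation is best for a particular distribution.

(4) *Query-dependent numbers of documents.* Theorem 1 remains true if the $m_i\ge2$ are chosen after seeing all the queries, but before drawing the documents. The blocks may then be dependent. However, given the queries and the sizes, the $w_i$ are independent with laws $P(\cdot\mid q_i)\otimes P(\cdot\mid q_i)$, so unconditionally they are still i.i.d. with law $\mu$. Put

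$$H=\sup_{f\in\mathcal F}\Big|R^l(f)-\frac1n\sum_{i=1}^n l(w_i;f)\Big|.$$

Then $G(S)\le\mathbf E[H\mid S]$, and the chain (6) also gives $\mathbf EH\le D(l\circ\mathcal F,n)$. Under the hypotheses of McDiarmid's inequality, $\mathbf Ee^{\lambda(g-\mathbf Eg)}\le e^{\lambda^2nc^2/8}$ for all $\lambda>0$ [4, proof of Theorem 6.2]. Applying Jensen's inequality, and then this bound to $H$, gives

$$\mathbf Ee^{\lambda G(S)}\le\mathbf Ee^{\lambda H}\le\exp\Big(\lambda D(l\circ\mathcal F,n)+\frac{\lambda^2M^2}{2n}\Big).$$

Markov's inequality with $\lambda=\sqrt{2n\log(1/\delta)}/M$ yields (3).

## 5 Conclusions and Discussions

The two-layer bound for pairwise ranking follows from the classical i.i.d. argument and the single identity (5). That identity absorbs the dependence among the pairs of a query into the Jensen step that symmetrization already contains. The resulting proof is shorter than the original and gives a stronger bound.

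Inequality (3) does not quantify how much additional documents help. A natural next step is to seek an equally direct bound that distinguishes variation within queries from variation between them.
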